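# TWO-SIDED ESTIMATES IN A SEPARATING PLANE METHOD AND THE COST OF A GLOBAL OPTIMALITY CERTIFICATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A modified separating plane algorithm is proposed for unconstrained minimization of a finite convex function of $n$ variables. Its record values converge to the infimum. If the solution set is nonempty and bounded, the global lower bound given by the cutting plane model converges as well, at an explicit rate. This bound becomes finite after $n+O(\kappa\sqrt{n\ln(e\kappa)}+\kappa^2\ln(e\kappa))$ oracle calls, where the condition number $\kappa\ge1$ is unknown to the algorithm. When $\kappa$ lies between a large absolute constant and $\sqrt n/\ln n$, every deterministic method needs $n+\Omega(\kappa\sqrt n)$ calls in the worst case to obtain any finite global bound. For fixed large $\kappa$, the deterministic cost of a global certificate is therefore $n+\Theta(\sqrt n)$.*

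**Keywords:** *convex optimization, separating plane method, cutting plane method, accuracy certificate, oracle complexity.*

## INTRODUCTION

Let $f$ be a finite convex function on the Euclidean space $\mathbb R^n$, and consider the problem of finding $\inf f$. The function is accessible through an oracle that returns, at a point $x$, the value $f(x)$ and one subgradient $g\in\partial f(x)$. After $k$ calls at points $x_0,\dots,x_{k-1}$, we have the cutting plane model of Kelley [3] and two numbers:

$$\varphi_k(x)=\max_{i<k}\{f(x_i)+\langle g_i,x-x_i\rangle\},\qquad \omega_k=-\min_{i<k}f(x_i),\qquad \upsilon_k=-\inf_{x\in\mathbb R^n}\varphi_k(x).$$

These numbers satisfy $\omega_k\le\omega_*\le\upsilon_k$, where $\omega_*=-\inf f$. The function $\varphi_k$ is itself compatible with all the oracle answers. Hence $\upsilon_k-\omega_k$ is the smallest bound on the error of the record that follows from the answers and convexity alone.

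Separating plane methods were introduced by Nurminski [2]. Vorontsova and Nurminski [1] used $\upsilon_k$ as a clipping level in their algorithm SPACLIP and proved that $\omega_k\to\omega_*$ for solvable problems [1, Theorem 1]. Their theorem is one-sided and gives no rate. Its proof allows $\upsilon_k=+\infty$ for all $k$.

The worst-case behavior of the record is now well understood. For a $G$-Lipschitz function with a minimizer within distance $R$, the optimal error in high dimension is $GR/\sqrt{k+1}$ [4, 5]. Obozov and Gasnikov [6] obtained the optimal order of complexity in all dimensions, and optimal orders can be attained without knowing the problem parameters [7]. Computable error bounds are supplied by level methods [8, 9] and by accuracy certificates for cutting plane methods [10–12]. Those bounds refer to a given bounded set. For an unconstrained problem, they apply only if that set is known to contain a solution.

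A global bound requires more: $\upsilon_k$ is finite only if the origin lies *exactly* in the convex hull of the observed subgradients. Exact representations of this kind have been studied in linear programming. Dantzig [13] obtained one by running von Neumann's algorithm for $n+1$ targets surrounding the origin. Later elementary algorithms combine linear convergence with a final linear correction [14, 15]. To the author's knowledge, no oracle bound of the form $n+o(n)$ has been obtained for this task.

This article strengthens the convergence theorem of [1] for a modified algorithm that uses no exact one-dimensional search. Theorem 1 gives $\omega_k\to\omega_*$ for every finite convex function. When the solution set is nonempty and bounded, it also gives

$$\upsilon_k-\omega_k=O\big(GR/\sqrt{k-n}\big).$$

Here $R$ bounds a level set and $G$ is a local Lipschitz constant; neither is known to the algorithm. At a fixed condition number, this estimate holds from $k=n+O(\sqrt n)$ onward. Theorem 2 shows that, for deterministic methods and large enough condition numbers, both the coefficient 1 of $n$ and the order $\sqrt n$ of the second term are best possible.

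Throughout, oracle calls are counted and auxiliary computations are assumed exact.

## SEPARATING PLANE ALGORITHM WITH A FRAME

Let $f^*(g)=\sup_x\{\langle g,x\rangle-f(x)\}$, so that $\omega_*=f^*(0)$. Each call yields a point of the graph of $f^*$, since $f^*(g_i)=\langle g_i,x_i\rangle-f(x_i)$. As in [1, 2], the epigraph of $f^*$ is approximated from inside by

$$D_k=\operatorname{co}\{(g_i,f^*(g_i)):i<k\}+\{0\}\times\mathbb R_+ .$$

Write $B(t)$ for the closed ball of radius $t$ centered at the origin. Linear programming duality and the minimax theorem give

$$\upsilon_k=\min\{h:(0,h)\in D_k\},\qquad \min_{(z,h)\in D_k}\{h+3t\|z\|\}=-\min_{B(3t)}\varphi_k, \tag{1}$$

where $\min\emptyset=+\infty$.

The algorithm first finds a point $(z,h)\in D_k$ near $(0,\omega_k)$. It then moves this point onto the vertical axis with the help of a list of subgradients $a_1,a_2,\dots$, called the *frame*. The frame is never discarded, so its first $n$ members are paid for only once.

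The only parameter is a number $\Delta>0$. The work is divided into rounds, and $k$ always denotes the current number of calls. If the oracle returns a zero subgradient, the algorithm stops, and we put $\upsilon_k=\omega_k=\omega_*$ from then on.

**Step 0.** Set $t=1$ and $j=0$. The frame is empty.

**Step 1.** Start a new round: increase $j$ by one and put $m=2^j$, $r=3t/\sqrt m$.

**Step 2.** Consider the slopes of the planes through $(0,\omega_k)$ that pass below $D_k$ with margin $r$:

$$X_k=\{y:\ \omega_k+\langle g_i,y\rangle+r\|g_i\|\le f^*(g_i),\ i<k\},\qquad X_0=\mathbb R^n.$$

While $X_k$ meets $B(3t)$, call the oracle at the point of least norm in $X_k$.

**Step 3.** Fix a record point $\bar x$ for the rest of the round. Find $(z,h)\in D_k$ minimizing $h+3t\|z\|$, and put

$$\gamma=h+3t\|z\|+f(\bar x).$$

If $\gamma>\Delta/\sqrt j$, go to Step 1. Otherwise, if $\|\bar x\|>t$, double $t$ and go to Step 1.

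In the next two steps, a *probe* in a unit direction $u$ is a call at $\bar x+tu$. If $f(\bar x+tu)<f(\bar x)+\Delta$, the probe fails: $t$ is doubled and the algorithm goes to Step 1. Otherwise, by convexity, the returned subgradient satisfies

$$\langle g,u\rangle\ge\Delta/t. \tag{2}$$

**Step 4.** While the frame has fewer than $n+m$ members, probe along a unit eigenvector for the least eigenvalue of $\sum_i a_ia_i^{\mathrm T}$, and append the returned subgradient to the frame.

**Step 5.** Put

$$\tau=\frac1{(n+m)\sqrt m},\qquad z_0=z+\tau\sum_{i=1}^{n+m}a_i .$$

For $i=0,\dots,m-1$, probe in the direction $u_i=-z_i/\|z_i\|$, denote the returned subgradient by $g_i'$, and project the origin onto the ray $z_i+\mathbb R_+g_i'$:

$$z_{i+1}=z_i+\alpha_ig_i',\qquad \alpha_i=\|z_i\|\,\langle g_i',u_i\rangle/\|g_i'\|^2 .$$

If some $z_i$ is zero, omit the remaining probes and put $z_m=0$. Go to Step 1.

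Several ingredients are known. Step 2 is a normalized level iteration [8, 9]. The determinant argument used below for Step 4 is of the kind used for barycentric spanners [16]. Step 5, with the final correction in its analysis, follows the elementary algorithms of [14, 15]. The additional idea is to take $m$ surplus members in the frame and to balance their number against the length of Step 5.

## CONVERGENCE OF THE METHOD

**THEOREM 1.** Let $f$ be a finite convex function on $\mathbb R^n$.

(a) The algorithm satisfies $\lim_{k\to\infty}\omega_k=\omega_*$. The infimum need not be attained, and $\omega_*=+\infty$ is allowed.

(b) Suppose that the solution set is nonempty and bounded. Let $R\ge1$ and $G\ge\Delta$ be any numbers such that

$$\{x:f(x)\le\min f+2\Delta\}\subset B(R),\qquad \|g\|\le G\ \text{ for all } g\in\partial f(x),\ x\in B(12R), \tag{3}$$

and put $\kappa=GR/\Delta$. Then, with an absolute constant $C$,

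$$\upsilon_k-\omega_k\le\frac{240\,GR}{\sqrt{k-n}}\qquad\text{for all}\quad k\ge n+C\Big(\kappa\sqrt{n\ln(e\kappa)}+\kappa^2\ln(e\kappa)\Big). \tag{4}$$

In particular, $\upsilon_k\to\omega_*$.

Numbers satisfying (3) always exist in case (b), because all level sets are then bounded. Some hypothesis is needed for (b): for $f(x)=e^x$, every method has $\upsilon_k=+\infty$ for all $k$.

We first examine one round. For $G\ge\Delta$ and $t\ge1$, put

$$\kappa_t=Gt/\Delta,\qquad m_*(t)=100\Big(\kappa_t\sqrt{n\ln(e\kappa_t)}+\kappa_t^2\ln(e\kappa_t)\Big).$$

The function $m_*$ is increasing, $m_*(t)\ge t$, and $m_*(2t)\ge2m_*(t)$.

**LEMMA 1.** Step 2 makes at most $m+1$ calls in any round. Suppose further that $G\ge\Delta$ bounds the subgradients on $B(3t)$, that $m\ge m_*(t)$, and that $t$ is not doubled in the round. Then, at the end of the round,

$$\upsilon_k-\omega_k\le17\,Gt/\sqrt m .$$

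**Proof.** 1. *Separation.* Suppose Step 2 calls the oracle at $y$ and receives $g\ne0$. Since $\omega_{k+1}\ge-f(y)$, every $y'\in X_{k+1}$ satisfies $\langle g,y'-y\rangle\le-r\|g\|$. Also $X_{k+1}\subset X_k$, and $y$ is the projection of the origin onto $X_k$. Hence

$$\|y'\|^2\ge\|y\|^2+\|y'-y\|^2\ge\|y\|^2+r^2 .$$

As $9t^2=mr^2$, there are at most $m+1$ calls.

Now assume the further hypotheses. All calls so far have been made in $B(3t)$. When Step 2 ends, no point of this ball belongs to $X_k$, so $\varphi_k\ge-\omega_k-Gr$ on the ball. By (1),

$$\gamma\le3Gt/\sqrt m. \tag{5}$$

Put $s=m/\kappa_t^2\ge100\ln(e\kappa_t)$. Then $9j\le13(\ln s+2\ln\kappa_t)\le s$, and (5) gives $\gamma\le\Delta/\sqrt j$. Since $t$ is not doubled, Steps 4 and 5 are completed.

2. *Conditioning of the frame.* Let $H_i=\sum_{l\le i}a_la_l^{\mathrm T}$ and $H=H_{n+m}$, and let $\sigma^2$ be the least eigenvalue of $H$. The parameter $t$ never decreases, so every member of the frame satisfies (2) with the present $t$.

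For $i\le n$, the probing direction for $a_i$ is orthogonal to $a_1,\dots,a_{i-1}$. The distance from $a_i$ to their span is thus at least $\Delta/t$, and

$$\det H_n\ge(G/\kappa_t)^{2n}.$$

For $i>n$, the least eigenvalue of $H_{i-1}$ is at most $\sigma^2$. Therefore

$$\frac{\det H_i}{\det H_{i-1}}=1+\langle a_i,H_{i-1}^{-1}a_i\rangle\ge\frac{G^2}{\kappa_t^2\sigma^2}.$$

On the other hand, $\det H\le(\operatorname{tr}H/n)^n\le G^{2n}e^m$. Together these estimates give

$$\sigma\ge Ge^{-1/2}\kappa_t^{-1-n/m}. \tag{6}$$

3. *Reaching the axis.* In Step 5, put $c_i=\langle g_i',u_i\rangle/\|g_i'\|\ge1/\kappa_t$. Then

$$\|z_{i+1}\|=\|z_i\|\sqrt{1-c_i^2},\qquad \alpha_i\langle g_i',u_i\rangle=c_i^2\|z_i\|\le2(\|z_i\|-\|z_{i+1}\|). \tag{7}$$

Since $\|z_0\|\le\|z\|+G/\sqrt m\le2G$, we obtain $\|z_m\|\le2Ge^{-s/2}$.

The inequality $m\ge m_*(t)$ implies $n\le m^2$ and $(n/m)\ln\kappa_t\le10^{-4}s$. Consequently,

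$$\ln\big(2\sqrt e\,(n+m)\sqrt m\big)+\Big(1+\frac nm\Big)\ln\kappa_t\le2+\tfrac52\ln s+6\ln\kappa_t+10^{-4}s\le\frac s2 .$$

In view of (6), this gives $\|z_m\|\le\tau\sigma$.

Put $b_i=\langle a_i,H^{-1}z_m\rangle$. Then $\sum b_ia_i=z_m$ and $\sum b_i^2=\langle z_m,H^{-1}z_m\rangle\le\tau^2$. Hence

$$z+\sum_i(\tau-b_i)a_i+\sum_i\alpha_ig_i'=0,\qquad 0\le\tau-b_i\le2\tau. \tag{8}$$

4. *The height on the axis.* The affine function

$$\delta(g,h')=h'-\langle g,\bar x\rangle+f(\bar x)$$

is nonnegative on $\operatorname{epi}f^*$. Combine the points of $D_k$ corresponding to (8), using the weights in (8) divided by their sum. The result is a point of $D_k$ on the vertical axis. The sum of the weights is at least 1. Hence $\upsilon_k+f(\bar x)$ is at most the sum of the values of $\delta$ taken with the weights in (8). There are three contributions.

- The point $(z,h)$ contributes at most $h+t\|z\|+f(\bar x)$.
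- Each member of the frame was obtained in $B(2t)$, so its value of $\delta$ is at most $6Gt$. The frame contributes at most $12Gt/\sqrt m$.
- For a probe of Step 5, $\delta=t\langle g_i',u_i\rangle-f(\bar x+tu_i)+f(\bar x)\le t\langle g_i',u_i\rangle$. By (7), these probes contribute at most $2t\|z_0\|\le2t\|z\|+2Gt/\sqrt m$.

The total is at most $\gamma+14Gt/\sqrt m$. It remains to use (5) and $\omega_k\ge-f(\bar x)$. ■

**Proof of Theorem 1.** We may assume that no zero subgradient occurs. Every round is finite. The total number of calls is infinite: otherwise $t$ would become constant, and by (5) every late round would reach Step 4 and make a call. The sequence $\omega_k$ is nondecreasing and $\upsilon_k$ is nonincreasing.

The parameter $t$ is doubled only in rounds with $\gamma\le\Delta/\sqrt j$. By (1), in such a round

$$f(\bar x)\le\min_{B(3t)}f+\Delta/\sqrt j. \tag{9}$$

(a) If $t$ is doubled infinitely often, (9) gives $\omega_k\to\omega_*$. Otherwise $t$ is eventually constant, and the subgradients are bounded on $B(3t)$. Lemma 1 then applies to all late rounds and gives $\upsilon_k-\omega_k\to0$.

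(b) Suppose that $t>2R$ and (9) holds. Then $f(\bar x)\le\min f+\Delta$, so $\|\bar x\|\le R$. For every unit vector $u$ we have $\|\bar x+tu\|>R$, and hence

$$f(\bar x+tu)>\min f+2\Delta\ge f(\bar x)+\Delta .$$

Thus such a $t$ is never doubled, and $t\le4R$ throughout. In particular, $G$ bounds the subgradients on every ball $B(3t)$ that is used.

Rounds $1,\dots,j$ contain at most $n+2^j$ successful probes of Step 4. Round $i$ contains at most $2\cdot2^i+2$ other calls. So these rounds make at most $n+6\cdot2^j$ calls in all.

Choose $C$ so that the restriction in (4) implies $k-n\ge12m_*(4R)$. Let $j$ be the largest integer with $n+6\cdot2^j\le k$. Then

$$2^j>(k-n)/12\ge m_*(4R)\ge4R .$$

Hence $t$ was not doubled in all of the first $j$ rounds. Let $j-i$ be the last of them without a doubling, and let $t$ be the parameter in that round. Then $2^it\le4R$, and

$$2^{j-i}>2^{-i}m_*(2^it)\ge m_*(t).$$

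By Lemma 1,

$$\upsilon_k-\omega_k\le\frac{17Gt}{2^{(j-i)/2}}\le\frac{68GR}{2^{j/2}}\le\frac{240GR}{\sqrt{k-n}} .$$

The theorem is proved. ■

## LOWER BOUND FOR ARBITRARY DETERMINISTIC METHODS

We now show that the waiting time in (4) is close to the least possible. The method may know $G$, $R$, and $\Delta$, may use all previous values and subgradients, and may call the oracle anywhere.

**THEOREM 2.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge2$, $G\ge\Delta>0$, $R\ge1$, and $\kappa=GR/\Delta\ge\kappa_0$. For every deterministic method there are a $G$-Lipschitz convex function satisfying (3) and an exact oracle for it such that

$$\upsilon_k=+\infty\qquad\text{for all}\quad 1\le k\le n+c\min\{\kappa\sqrt n,\ n/\ln n\}.$$

The proof uses a resisting oracle in the sense of [4]. It rests on the following statement about vectors.

**LEMMA 2.** There are absolute constants $\Lambda,C_1,\rho_0>0$ with the following property. Let $n\ge2$, $0<\rho\le\rho_0$, and $\ell=\lceil C_1(\rho\sqrt n+\ln n)\rceil$. To unit vectors $u_1,u_2,\dots$, presented one at a time, one can reply with vectors $p_1,p_2,\dots$ for at least $n+\lfloor n/(96\ell)\rfloor$ steps so that

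(i) $\|p_k\|\le3\Lambda$ and $\langle p_k,u_k\rangle\ge\rho$;

(ii) $\langle p_k,u_j\rangle\le\langle p_j,u_j\rangle$ for $j<k$;

(iii) there is an $x$ with $\langle p_k,x\rangle>0$ for all $k$.

**Proof of Theorem 2.** Put $\kappa_0=6\Lambda/\rho_0$ and $\rho=6\Lambda/\kappa$. Let $u_k$ be the direction of the $k$th query, chosen arbitrarily if the query is zero. Answer that query with the value and the first active slope of $\frac G{3\Lambda}\max_{i\le k}\langle p_i,\cdot\rangle$.

By (i) and (ii), all these answers are exact for

$$f(x)=\frac G{3\Lambda}\max\Big\{\rho\|x\|,\ \max_i\langle p_i,x\rangle\Big\},$$

where the inner maximum is over all replies. This function is $G$-Lipschitz, $f(0)=0$, and $f(x)\ge2\Delta\|x\|/R$. Hence (3) holds.

By (iii), the origin is outside the convex hull of the returned subgradients, so $\upsilon_k=+\infty$. Finally, $n/\ell$ is at least an absolute constant times $\min\{\kappa\sqrt n,\ n/\ln n\}$. ■

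**Proof of Lemma 2.** An ordinary reply will use up one dimension. Three special replies will together use up only two.

1. *Constants.* Put

$$\Lambda=4\cdot10^{12},\qquad \theta=\frac1{2\Lambda},\qquad \zeta=\sqrt{1-\theta^2/16},\qquad \nu=\zeta^{1/4},\qquad K=\frac{16\Lambda}{1-\nu}.$$

Fix an integer $J\ge1$ with $\zeta^J\le\theta$ and $K\nu^{3J}\le1$. Choose $\rho_0\le1$ so that

$$\mu:=\sqrt{1+K^2\rho^2}\le1/\nu\qquad\text{for }\rho\le\rho_0 .$$

Until the last paragraph of the proof, assume that $n\ge96\ell$. Put

$$M=\lfloor n/\ell\rfloor+1\le2n/\ell,\qquad L=2M(3J+1)\le16Jn/\ell .$$

Then $\ln\mu^L\le8JK^2\rho\sqrt n/C_1$ and $\ln L\le\ln(16Jn)$. A sufficiently large absolute constant $C_1$ therefore ensures that

$$\ell\ge\max\{32,3J\},\qquad \Lambda L\mu^L\zeta^\ell\le1/8. \tag{10}$$

2. *Two geometric facts.* Write $P_W$ for the orthogonal projection onto a subspace $W$.

(A) Let $e\in W$ be a unit vector, and let at most two vectors, called *targets*, be given. There is a $d\in W$ with $\|d-e\|\le2\theta$ such that $\|P_{W\cap d^\perp}v\|\le\zeta\|P_Wv\|$ for each target $v$.

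To see this, let $v_1,v_2$ be the normalized projections of the targets onto $W$, using $e$ in place of a missing or zero projection. Take $d'=e\pm\theta v_1$ with $|\langle d',v_1\rangle|\ge\theta$. Then take $d=d'\pm\theta v_2/2$ with $|\langle d,v_2\rangle|\ge\theta/2$. We also have $|\langle d,v_1\rangle|\ge\theta/2$ and $\|d\|\le2$, which proves (A).

(B) Let $I$ be a closed arc of length $\beta\in[1/16,1]$ on the unit circle of a plane, and let $y$ be a vector of that plane. There are a subarc $I'$ of length $\beta/4$ and a unit vector $q$ of the plane such that

$$\langle q,y\rangle\ge\|y\|/130,\qquad \langle q,z\rangle\ge1/130\quad\text{for all }z\in I'.$$

It suffices to consider $\|y\|=1$. Delete from $I$ the open arc of length $\beta/2$ centered at $-y$. What remains contains an arc $I'$ of length $\beta/4$. The set $I'\cup\{y\}$ lies in an arc of length at most $\pi-\beta/4$. The midpoint $q$ of that arc has scalar product at least $\sin(\beta/8)>1/130$ with all its points.

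3. *The strategy.* We maintain orthogonal subspaces $W$ and $A$ and a scale $\lambda$. Initially $W=\mathbb R^n$ and $A=\{0\}$. For a query $u$, put

$$E=W\oplus A,\qquad y=P_Eu,\qquad y_A=P_Au,\qquad \eta=\|P_Wu\|.$$

Let $e\in W$ be a unit vector with $P_Wu=\eta e$. Every reply has the form

$$p=\rho(u-y)+w,\qquad w\in E,\qquad \|w\|\le2\lambda. \tag{11}$$

The steps are grouped into cycles. At the start of a cycle, choose a plane $A\subset W$ and replace $W$ by $W\cap A^\perp$. Choose an arc $I$ of length 1 on the unit circle of $A$, fix a point $a\in I$, and set $\lambda=\Lambda$. While $A\ne\{0\}$, apply the first of the following rules that fits.

- *Forced step.* If at least $\ell$ ordinary steps have been made since the last forced step (or since the beginning, if there was none), apply (B) to $I$ and $y_A$, and take $w=\lambda(q+e)$.
- *Planar step.* If $\|y_A\|>\eta/8$, apply (B) to $I$ and $y_A$, and take $w=\lambda q$.
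- *Ordinary step.* Choose $d$ by (A), take $w=\lambda d+a$, and replace $W$ by $W\cap d^\perp$.

Forced and planar steps are called *special*. A special step leaves $W$ unchanged, replaces $I$ by $I'$, and divides $\lambda$ by $10^4$.

After the third special step of a cycle we have $\lambda=4$. Set $A=\{0\}$ and $a=0$, and finish the cycle with $3J$ ordinary steps. Each of the three special queries of the cycle serves as a target in $J$ of these steps. In addition, in every ordinary step the vector $e$ of the latest forced step, if there is one, is a target.

If $2M$ cycles have been completed, intersect $W$ with the orthogonal complement of the vectors $e$ of all forced steps. Then make only ordinary steps, with $A=\{0\}$, $a=0$, and $\lambda=4$. Call these steps the *tail*.

The strategy stops when a step is due and $W=\{0\}$, or when a new cycle is due and $\dim W<2$. The subspaces $E$ decrease with time.

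4. *Number of steps.* There are at most $n$ ordinary steps, and hence fewer than $M$ forced ones.

If $2M$ cycles are completed, their planes use $4M$ dimensions, and the intersection before the tail uses at most $M$. There are $6M$ special steps. So the total number of steps is at least $n+M$.

Otherwise, let $Q\le2M$ be the number of cycles begun, and let $S$ and $T$ be the numbers of ordinary and special steps. Then

$$S\ge n-2Q-1\ge n/2,\qquad T\ge3(Q-1).$$

At most $\ell+3J\le2\ell$ ordinary steps can pass without a forced step, so $T\ge n/(4\ell)-1$. Consequently,

$$S+T\ge n-3+T/3\ge n+n/(24\ell).$$

5. *Properties (i) and (ii).* The bound on $\|p_k\|$ follows from (11). Put $\beta_j=\langle p_j,u_j\rangle-\rho$. In the notation of step $j$,

$$\beta_j=\langle w,y\rangle-\rho\|y\|^2\ge\langle w,y\rangle-\|y\|.$$

Let $\lambda_k$ and $E_k$ be the scale and the subspace used at step $k$. By (11), it suffices to prove that $\beta_j\ge0$ and

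$$2\lambda_k\|P_{E_k}u_j\|\le\beta_j\qquad(k>j). \tag{12}$$

For this purpose, regard the tail as one more cycle. The scale does not increase within a cycle.

Let step $j$ be ordinary, with scale $\lambda\ge4$. Since $\|y_A\|\le\eta/8$,

$$\beta_j\ge\lambda(1-2\theta)\eta-\eta/8-9\eta/8\ge\lambda\eta/2 .$$

After this step $\|P_Wu_j\|\le2\theta\eta$. For $k$ in the same cycle, the left side of (12) is at most $2\lambda(\eta/8+2\theta\eta)\le\lambda\eta/2$. For $k$ in a later cycle, it is at most $4\Lambda\theta\eta=2\eta\le\lambda\eta/2$.

Let step $j$ be special, with scale $\lambda\ge4\cdot10^4$. A forced step has $\langle w,y\rangle\ge\lambda\|y\|/130$. A planar step has $\|y\|\le9\|y_A\|$, so $\langle w,y\rangle\ge\lambda\|y\|/1170$. In both cases

$$\beta_j\ge(\lambda/1170-1)\|y\|\ge2\cdot10^{-4}\lambda\|y\|\ge8\|y\| .$$

For $k$ in the same cycle, $\lambda_k\le10^{-4}\lambda$, and (12) follows. By the end of the cycle, $\|P_Wu_j\|\le\zeta^J\|y\|\le\theta\|y\|$. So in later cycles the left side of (12) is at most $2\Lambda\theta\|y\|=\|y\|$. This proves (i) and (ii).

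6. *Property (iii).* Call each plane $A$, and each step made with $A=\{0\}$, a *level*. Number the levels $1,2,\dots$ in order of appearance. A reply given while a plane is in use belongs to the level of that plane.

For a plane level $i$, let $z_i$ be a point of its last arc, and put $\xi_i=K\rho\mu^i$. For any other level, put $z_i=d/\|d\|$ and $\xi_i=\rho\mu^i$. Each $z_i$ lies in the subspace removed from $W$ when its level appears, so the $z_i$ are orthonormal. Define

$$x=\sum_i\xi_iz_i .$$

Since $\xi_l^2\le\mu^{2l+2}-\mu^{2l}$, we have $\|\sum_{l<i}\xi_lz_l\|\le\mu^i$.

Consider a reply (11) of level $i$. Its subspace $E$ contains $z_l$ for $l\ge i$ and is orthogonal to $z_l$ for $l<i$. Therefore

$$\langle p,x\rangle\ge-\rho\mu^i+\xi_i\langle w,z_i\rangle+\sum_{h\ge1}\xi_{i+h}\langle w,z_{i+h}\rangle. \tag{13}$$

If level $i$ is not a plane, then $\langle w,z_i\rangle=4\|d\|\ge2$.

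If it is a plane, then $\langle w,z_i\rangle\ge1/2$, because $\langle a,z_i\rangle\ge\cos1$ and $\langle q,z_i\rangle\ge1/130$. In this case the first two terms of (13) total at least $(K/2-1)\rho\mu^i$.

For an ordinary or planar step, $w$ is orthogonal to the subspace $W$ that remains after the step. The last sum in (13) then vanishes, and $\langle p,x\rangle>0$.

It remains to consider a forced step. Here $\langle w,z_{i+h}\rangle=\lambda\langle e,z_{i+h}\rangle$. This is zero for the levels of the tail, and there are at most $L$ other levels. At least $(h-1)/2$ ordinary steps are made between the forced step and the appearance of level $i+h$. The vector $e$ is a target in the first $\ell$ ordinary steps that follow the forced step. Hence, by (A),

$$|\langle e,z_{i+h}\rangle|\le\zeta^{(h-1)/2}+\zeta^\ell .$$

We have $\mu^h\zeta^{(h-1)/2}\le\nu^{h-2}\le2\nu^h$, and level $i+h$ can be a plane only if $h>3J$. By (10) and the choice of $K$ and $J$, the absolute value of the last sum in (13) is at most

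$$\rho\mu^i\Big(\frac{2\Lambda}{1-\nu}+\frac{2\Lambda K\nu^{3J}}{1-\nu}+\Lambda KL\mu^L\zeta^\ell\Big)\le\frac{3K}8\,\rho\mu^i .$$

Thus $\langle p,x\rangle\ge(K/8-1)\rho\mu^i>0$, which proves (iii).

Finally, if $n<96\ell$, only $n$ steps are required. Start directly with the tail. It has exactly $n$ steps, and parts 5 and 6 apply to it with no special steps. ■

The function in Theorem 2 is positively homogeneous, so the oracle can return one subgradient along a whole open ray from the origin. The theorem therefore remains true if an exact search along such a ray, as in the clipping step of SPACLIP, is counted as one call.

Theorems 1 and 2 give the following statement.

**COROLLARY.** Let $G\ge\Delta>0$, $R\ge1$, and $\kappa_0\le\kappa=GR/\Delta\le\sqrt n/\ln n$. Let $N$ be the least number of calls after which some deterministic method guarantees $\upsilon_N-\omega_N\le\Delta$ for all finite convex functions that attain their minimum and satisfy (3). Then, with absolute constants $c,C'>0$,

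$$n+c\,\kappa\sqrt n\ \le\ N\ \le\ n+C'\kappa\sqrt{n\ln\kappa}.$$

The same bounds hold if only $\upsilon_N<+\infty$ is required.

## CONCLUSIONS

The algorithm described here retains the convergence of the record established in [1], without assuming solvability. When the solution set is nonempty and bounded, both estimates of $f^*(0)$ converge, and their difference is a computable error bound that needs no prior localization of a solution. At a fixed, sufficiently large condition number, such a bound costs $n+\Theta(\sqrt n)$ oracle calls for deterministic methods.

A factor $\sqrt{\ln\kappa}$ remains between the two bounds on the second term. The constants in Theorem 2 are very large and have not been optimized, and randomized methods are not covered. Optimality is claimed for the waiting time in (4), not for the rate $1/\sqrt{k-n}$. Theorem 1 concerns the modified algorithm; the convergence of $\upsilon_k$ for the original SPACLIP is not settled here.

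## REFERENCES

1. E. A. Vorontsova and E. A. Nurminski, "Synthesis of cutting and separating planes in a nonsmooth optimization method," Cybernetics and Systems Analysis, **51**, No. 4 (2015), DOI 10.1007/s10559-015-9753-6.
2. E. A. Nurminski, "Separating plane algorithms for convex optimization," Mathematical Programming, **76**, 373–391 (1997).
3. J. E. Kelley, "The cutting plane method for solving convex programs," Journal of the SIAM, **8**, No. 4, 703–712 (1960).
4. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
5. Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," Mathematical Programming, **160**, 321–351 (2016).
6. M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288 (2026).
7. L. Jiang, K. Tang, and Z. Zhang, "Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness," arXiv:2607.11878 (2026).
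8. C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, "New variants of bundle methods," Mathematical Programming, **69**, 111–147 (1995).
9. G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," Mathematical Programming, **149**, 1–45 (2015).
10. A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," Mathematics of Operations Research, **35**, 52–78 (2010).
11. E. Gladin, A. Gasnikov, and P. Dvurechensky, "Accuracy certificates for convex minimization with inexact oracle," Journal of Optimization Theory and Applications, **204**, Article 1 (2025).
12. E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448 (2026).
13. G. B. Dantzig, Converting a Converging Algorithm into a Polynomially Bounded Algorithm, Technical Report SOL 91-5, Stanford University (1991).
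14. M. Epelman and R. M. Freund, "Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system," Mathematical Programming, **88**, 451–485 (2000).
15. D. Dadush, L. A. Végh, and G. Zambelli, "Rescaling algorithms for conic feasibility," Mathematics of Operations Research, **45**, No. 2, 732–754 (2020).
16. B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," Journal of Computer and System Sciences, **74**, No. 1, 97–114 (2008).
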